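# Iterative algorithms with perturbations and irregular parameters for Lipschitz pseudocontractive mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Zhu, Kang and Liou proved strong convergence of a perturbed anchored iteration for Lipschitz pseudocontractions $T:K\to K$ with a fixed point. Their theorem imposes size conditions and a slow variation condition on the parameters. We keep its other hypotheses and show that the need for slow variation depends on the geometry of the space. The condition can be deleted in real $L^p$, $1<p<\infty$, $p\ne2$, when $K$ has dense affine hull, although it cannot be deleted in the Euclidean plane. In $\ell^p$, $1<p<\infty$, it can be deleted for all $K$ if and only if $p$ is not an even integer. In a strictly convex space of their class, it is needed only up to bounded factors if and only if the space contains no Euclidean plane. In every space of their class, we weaken it and replace one size condition by a sharp bound.

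*Keywords:* Strong convergence, pseudocontractive mapping, control conditions, Euclidean plane, Banach space.

*2020 MSC:* 47H06, 47H10, 47J26, 46B04.

## 1. Introduction

Throughout, $E$ is a smooth real Banach space and $j:E\to E^*$ is its normalized duality mapping, so that $\langle x,jx\rangle=\|x\|^2=\|jx\|^2$. A self-mapping $T$ of $K\subset E$ is *pseudocontractive* if
$$\langle Tx-Ty,j(x-y)\rangle\le\|x-y\|^2,\qquad x,y\in K,$$
that is, if $A=I-T$ is *accretive*. Its fixed point set is denoted by $F(T)$.

Mann's iteration can diverge for a Lipschitz pseudocontraction, even on a Euclidean disc [4]. Bruck [1], Schu [17], Chidume and Zegeye [6], and Chidume and Udomene [5] obtained convergence by pulling the iterates towards an anchor, with slowly varying parameters. Yao, Zhu, Kang and Liou [22] allowed the anchor to be perturbed. They studied
$$x_0\in K,\qquad x_{n+1}=\beta_nu_n+(1-\beta_n)\big(\alpha_nTx_n+(1-\alpha_n)x_n\big),\tag{1.1}$$
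where $\alpha_n,\beta_n\in(0,1)$, $u_n\in K$ and $u_n\to u$, under the following hypothesis.

**(H)** $E$ is reflexive and has a uniformly Gâteaux differentiable norm. The set $K$ is closed and convex, and its nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings. The mapping $T:K\to K$ is a Lipschitz pseudocontraction with $F(T)\neq\emptyset$.

**Theorem 1.1** ([22]). *Assume* (H) *and*

(C1) $\beta_n\to0$ *and* $\sum\beta_n=\infty$;

(C2) $\beta_n/\alpha_n\to0$ *and* $\alpha_n^2/\beta_n\to0$;

(C3) $\dfrac1{\beta_n}\left|\dfrac{1-\beta_{n-1}}{1-\beta_n}-\dfrac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\right|\to0$.

*Then* (1.1) *converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $K$ onto $F(T)$.*

The fixed point property in (H) is classical for uniformly convex spaces. A recent preprint [14], which we do not use, obtains it in all reflexive spaces. Conditions (C1) and (C2) concern only the size of the parameters, whereas (C3) ties each of them closely to its predecessor.

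**Question 1.2.** *In which Banach spaces does Theorem 1.1 hold without* (C3)?

For nonexpansive $T$ and constant $\alpha_n$, no variation condition is needed [19]. For the continuous analogue of (1.1) in Hilbert space, Cominetti, Peypouquet and Sorin [7] showed that bounded variation of the regularization parameter suffices and that convergence can fail without it. Chen [3] recently obtained residual rates in Hilbert space for a specific schedule with $\alpha_n^2$ proportional to $\beta_n$. The earlier result closest to our answer concerns finite-dimensional dynamics.

**Theorem 1.3** (Lemmens and van Gaans [11]). *Let $X$ be a finite-dimensional strictly convex space with no 1-complemented Euclidean plane. Then every bounded orbit of a nonexpansive mapping $X\to X$ converges to a periodic orbit.*

We show that Euclidean planes also govern Question 1.2, including in infinite dimensions and without compactness. Theorem 3.1 contains Theorem 1.1. It removes (C3) in real $L^p$, $1<p<\infty$, $p\neq2$, for domains with dense affine hull, and in $\ell^p$ for all domains when $p$ is not an even integer. In strictly convex spaces without Euclidean planes, it permits arbitrary bounded-factor oscillations of the parameters. Corollary 3.3 shows that these restrictions on the spaces are necessary.

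Several ideas in the proofs are borrowed:

- affinity of nonexpansive mappings on recurrent points, from Edelstein [8], and its asymptotic form, from Bruck [2];
- linearization by averaging derivatives, from Lindenstrauss [12];
- the passage from positive density to an invariant measure, from Furstenberg [9];
- the role of even exponents, from the Plotkin–Rudin equimeasurability theorem [16].

Case (d) of Theorem 3.1 adapts arguments of [7, 18], and Theorem 3.2 is in the spirit of the counterexample in [7]. Our main contribution is cases (a)–(c).

## 2. Preliminaries

We assume (H), put $A=I-T$, and let $\Lambda>0$ be a Lipschitz constant of $A$. Uniform Gâteaux differentiability is equivalent to the uniform continuity of $x\mapsto\langle v,jx\rangle$ on bounded sets for each $v\in E$. We also use
$$\|x\|^2+2\langle y,jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$

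For $x\in K$, Picard iteration in $y(t)=e^{-t}x+\int_0^te^{s-t}Ty(s)\,ds$ gives a unique solution $y(t)=S(t)x\in K$, $t\ge0$, of $y'=-Ay$, $y(0)=x$. By accretivity, each $S(t)$ is nonexpansive. Hence $\|AS(t)x\|$ is nonincreasing in $t$, and
$$\|S(t)x-x+tAx\|\le\tfrac12\Lambda t^2\|Ax\|.\tag{2.2}$$

A *Euclidean plane* is a subspace isometric to $\ell_2^2$. It is *1-complemented* if it is the range of a linear projection of norm one. We call $K$ *total* if its affine hull is dense in $E$. Examples are $E$, its balls, and the positive cone of $L^p$.

We say that $T$ *has a rotation* if there are $o\in K$, linearly independent $a,b\in E$ and $\omega>0$ such that
$$o+\xi a+\eta b\in K,\qquad A(o+\xi a+\eta b)=\omega(\eta a-\xi b)\qquad(\xi^2+\eta^2\le1).\tag{2.3}$$

We call $E$ *uniformly non-Euclidean* if there is $\varepsilon>0$ such that $\|U\|\|V\|\ge1+\varepsilon$ for all bounded linear $U:\ell^2_2\to E$ and $V:E\to\ell_2^2$ with $VU=I$.

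Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. If $E$ is uniformly convex, its ultrapower $E_{\mathcal U}$ is reflexive with dual $(E^*)_{\mathcal U}$ [10]. The pairs $(U,V)$ for $E_{\mathcal U}$ are then exactly those induced by bounded sequences of pairs for $E$. Thus a uniformly convex $E$ is uniformly non-Euclidean if and only if $E_{\mathcal U}$ has no 1-complemented Euclidean plane.

Ultrapowers and 1-complemented subspaces of $L^p$-spaces are isometric to $L^p$-spaces [10, 21]. Since $\ell^p_2$ is not Euclidean for $p\ne2$, **every real $L^p(\mu)$ with $1<p<\infty$, $p\neq2$, is uniformly non-Euclidean.**

**Lemma 2.1** ([13]). *For $u\in K$ and $s>0$ there is a unique $z_s\in K$ with $Az_s=s(u-z_s)$, and $z_s\to Qu\in F(T)$ as $s\to0$.*

From now on,
$$q=Qu,\qquad\varphi(x)=\langle u-q,j(x-q)\rangle,$$
and $D$ denotes any set of the form $\{x\in K:\|x-q\|\le R\}$. Such a set is invariant under $S(t)$, and $\varphi$ is bounded and uniformly continuous on it. Moreover,
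$$\langle u-z,j(x-z)\rangle\to\varphi(x)\quad\text{as }z\to q,\text{ uniformly for }x\in D.\tag{2.4}$$

**Lemma 2.2.** *For every $D$ and $\varepsilon>0$ there is $C>0$ such that, for $x\in D$ and $0\le t'\le t''$,*
$$\varphi(x)\le\varepsilon+C\|Ax\|,\qquad\int_{t'}^{t''}\big(\varphi(S(t)x)-\varepsilon\big)\,dt\le C.$$
*In particular, $\varphi\le0$ on $F(T)$.*

*Proof.* By (2.4) and accretivity, a sufficiently small $s>0$ satisfies
$$\varphi(x)-\varepsilon\le\langle u-z_s,j(x-z_s)\rangle\le s^{-1}\langle Ax,j(x-z_s)\rangle,\qquad x\in D.$$
This gives the first bound. Along an orbit, the right side equals $-\frac1{2s}\frac d{dt}\|S(t)x-z_s\|^2$, which gives the second. □

The next lemma is a standard variant of results in [15, 20]. We include its short proof.

**Lemma 2.3.** *Let $X$ be reflexive and strictly convex, with a uniformly Gâteaux differentiable norm. Let $N$ be a nonexpansive self-mapping of a closed convex set $G\subset X$ with $F(N)\neq\emptyset$. Let $u\in G$ and $\zeta_s=su+(1-s)N\zeta_s$. Then, along some sequence $s\to0$, $\zeta_s$ converges strongly to a point $\zeta\in F(N)$ with $\langle\zeta-u,j(\zeta-y)\rangle\le0$ for all $y\in F(N)$.*

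*Proof.* Accretivity of $I-N$ gives
$$\|\zeta_s-y\|^2\le\langle u-y,j(\zeta_s-y)\rangle,\qquad y\in F(N).\tag{2.5}$$
So $\zeta_s$ is bounded and $\zeta_s-N\zeta_s\to0$. The minimizers on $G$ of $f(x)=\lim_{\mathcal U}\|\zeta_{1/n}-x\|^2$ form a nonempty closed convex $N$-invariant set. Its unique point $\zeta$ nearest to a given fixed point is therefore fixed.

Differentiating $f$ at $\zeta$ in the direction $u-\zeta$ gives $\lim_{\mathcal U}\langle u-\zeta,j(\zeta_{1/n}-\zeta)\rangle\le0$. Thus $f(\zeta)=0$ by (2.5). Passing to the limit in (2.5) gives the last assertion. □

**Lemma 2.4.** *Let $E$ be strictly convex and let $T$ have no rotation. If $x\in K$ has a relatively compact orbit and $S(\tau_n)x\to x$ for some $\tau_n\to\infty$, then $x\in F(T)$.*

*Proof.* Translate so that $q=0$. The set $M=\{y\in K:S(\tau_n)y\to y\}$ is closed and invariant, and contains $0$ and $x$. For $y,y'\in M$, the nonincreasing function $\|S(t)y-S(t)y'\|$ must be constant. By strict convexity, $S(t)$ is affine on $[y,y']$. Hence $M$ is convex and each $S(t)$ is an affine isometry on $M$.

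It follows that $A|_M$ extends to a linear operator $B$ on $Y=\overline{\operatorname{span}}\,M$ with $\|B\|\le\Lambda$, and that $e^{-tB}$, $t\in\mathbb R$, is a group of isometries of $Y$. The function
$$f(t)=e^{-tB}x=\lim_nS(t+\tau_n)x$$
has relatively compact range in $M$, so it is almost periodic.

Suppose that $f$ is not constant. Then, for some $\omega>0$, the mean values $a$ of $f(t)\cos\omega t$ and $b$ of $f(t)\sin\omega t$ are not both zero. Let $o$ be the mean value of $f$. Integration by parts gives $Bo=0$, $Ba=-\omega b$ and $Bb=\omega a$, so $a,b$ are independent.

If $\xi^2+\eta^2\le1$, then $o+\xi a+\eta b$ is the mean of $f$ with the nonnegative weight $1+\xi\cos\omega t+\eta\sin\omega t$, and so belongs to $M$. This is a rotation, a contradiction. □

**Lemma 2.5.** *Let $E$ be strictly convex and let $T$ have no rotation. Then the integral bound of Lemma 2.2 holds with $\varphi^+=\max\{\varphi,0\}$ in place of $\varphi$.*

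*Proof.* It suffices to prove that, for each $\varepsilon>0$,
$$\frac1m\#\{0\le n<m:\varphi(S(n)x)>\varepsilon\}\to0\quad\text{uniformly for }x\in D.$$
Indeed, one applies this to $S(t)x$, integrates over $0\le t\le1$, and uses the invariance of $D$.

Suppose that this fails. Then there are $x_k\in D$ and integers $0\le n_{k,0}<\dots<n_{k,m_k}$, with $m_k\to\infty$ and $n_{k,m_k}/m_k$ bounded, such that $\varphi(S(n_{k,i})x_k)>\varepsilon$ for all $i$.

Let $\Omega$ be the space of sequences $r=(r_1,r_2,\dots)$ of positive integers, with the product topology and the shift $\sigma$. Put $r^{k,0}=(1,1,\dots)$, and obtain $r^{k,i}$ by placing $n_{k,i}-n_{k,i-1}$ in front of $r^{k,i-1}$. Under the measures $P_k=m_k^{-1}\sum_{i=1}^{m_k}\delta_{r^{k,i}}$, the coordinates have uniformly bounded means. So these measures are tight, and a subsequence converges weakly to a $\sigma$-invariant probability measure $P$ with $\int r_1\,dP<\infty$.

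The space $X=L^2(P;E)$ is reflexive and strictly convex, and its duality mapping acts pointwise. By homogeneity, for $v\in E$ and $\eta>0$ there is $C$ with
$$|\langle v,jx-jy\rangle|\le\eta(\|x\|+\|y\|)+C\|x-y\|,\qquad x,y\in E.$$
Integrating this inequality and using the density of simple functions shows that the norm of $X$ is uniformly Gâteaux differentiable.

On the $K$-valued elements of $X$ define
$$(N\zeta)(r)=S(r_1)\zeta(\sigma r).$$
This mapping is nonexpansive and fixes the constant $q$. By the contraction principle in the supremum norm, the solution of $\zeta_s=su+(1-s)N\zeta_s$ has a continuous representative that satisfies this equation, and $\|\zeta_s-q\|\le\|u-q\|$, everywhere. Let $\zeta$ be the limit given by Lemma 2.3.

We claim that $\zeta=q$. Since $N\zeta=\zeta$, the finite measure
$$\nu=\int\sum_{l=0}^{r_1-1}\delta_{S(l)\zeta(\sigma r)}\,dP(r)$$
is $S(1)$-invariant. It dominates the law of $\zeta$, so for almost every $r$ all balls around $x=\zeta(r)$ have positive measure.

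For such an $x$, the ball of radius $\delta$ around $S(n)x$ has measure at least that of the ball of radius $\delta$ around $x$. Hence $\{S(n)x\}$, and with it the whole orbit of $x$, is totally bounded. Poincaré recurrence and nonexpansiveness give $\liminf_n\|S(n)x-x\|=0$. By Lemma 2.4, $x\in F(T)$.

Thus $\langle u-q,j(\zeta-q)\rangle\le0$ almost everywhere. Adding its integral to the inequality of Lemma 2.3 with $y=q$ gives $\int\|\zeta-q\|^2dP\le0$, which proves the claim.

Now fix $s$ and $k$, and put $y_i=S(n_{k,i})x_k$ and $v_i=\zeta_s(r^{k,i})$. The mapping $S(n_{k,i}-n_{k,i-1})$ sends $y_{i-1}$ to $y_i$ and $v_{i-1}$ to $v_i-\frac s{1-s}(u-v_i)$. By (2.1),
$$\frac{2s}{1-s}\langle u-v_i,j(y_i-v_i)\rangle\le\|y_{i-1}-v_{i-1}\|^2-\|y_i-v_i\|^2.$$
By (2.4) and boundedness, the pairing on the left is at least $\varepsilon/2-C'\|v_i-q\|$, with $C'$ independent of $s,k,i$. Averaging over $i$ and letting $k\to\infty$ gives
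$$\varepsilon/2\le C'\int\|\zeta_s-q\|\,dP\qquad(0<s<1).$$
This contradicts the claim. □

The next two lemmas pass from nonlinear mappings to linear operators, and from these to the geometry of the space.

**Lemma 2.6.** *Let $K$ be total, with $0\in K$ and $A0=0$. For $y_1,\dots,y_d\in K$, put*
$$\Delta=\max\Big\{\Big\|A\Big(\sum\lambda_iy_i\Big)-\sum\lambda_iAy_i\Big\|:\lambda_i\ge0,\ \sum\lambda_i\le1\Big\}.$$
*There is a linear operator $B$ on $E$ with $\|B\|\le\Lambda$, $\|e^{-tB}\|\le1$ for $t\ge0$, and $\|By_i-Ay_i\|\le2d\Delta$ for all $i$.*

*Proof.* Let $W=\{v_1,\dots,v_m\}\subset K$, let $G$ be the span of the $y_i$ and the $v_l$, and let $0<\eta<1$. The linear surjection
$$\gamma(s,r)=\frac{1-\eta}d\sum s_iy_i+\frac\eta m\sum r_lv_l$$
from $\mathbb R^{d+m}$ onto $G$ maps the unit cube into $K\cap G$. Rademacher's theorem holds for mappings with values in a reflexive space. So $A|_{K\cap G}$ is differentiable at $\gamma(s,r)$ for almost every point $(s,r)$ of the cube.

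Let $B_W:G\to E$ be the average of these derivatives. Then $\|B_W\|\le\Lambda$ and $\langle B_Wh,jh\rangle\ge0$ for $h\in G$. Integration in $s_i$ gives
$$B_Wy_i=\frac d{1-\eta}\int\big(A\gamma|_{s_i=1}-A\gamma|_{s_i=0}\big),$$
where the integral is over the remaining variables. Taking $\eta$ small, we obtain $\|B_Wy_i-Ay_i\|\le2d\Delta+1/m$.

Take a pointwise weak limit of $B_W$ along an ultrafilter refining the inclusion order on finite subsets of $K$. The limit is defined on the dense subspace $\operatorname{span}K$. It extends to an accretive linear operator $B$ with the required bounds, and accretivity gives $\|e^{-tB}\|\le1$. □

**Lemma 2.7.** (i) *Let $B$ be a bounded operator on a reflexive space $X$ with $\|e^{-tB}\|\le1$ for $t\ge0$. If $\ker(B^2+\omega^2I)\neq\{0\}$ for some $\omega>0$, then $X$ has a 1-complemented Euclidean plane.*

(ii) *If $T$ has a rotation, then $E$ contains a Euclidean plane. If also $K$ is total, then $E$ contains a 1-complemented one.*

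*Proof.* (i) Since $B$ is bounded, we may replace $\omega$ by its largest integer multiple with the same property. The subspace $Z=\ker(I+e^{-\pi B/\omega})$ contains $\ker(B^2+\omega^2I)$. It is 1-complemented by the mean ergodic theorem, applied to the contraction $-e^{-\pi B/\omega}$.

On $Z$ the contractions $e^{-tB}$ form a $2\pi/\omega$-periodic group, so they are isometries. For $z\in Z$, the $k$th sine and cosine coefficients of $e^{-tB}z$ lie in $\ker(B^2+k^2\omega^2I)$. They vanish for $k\ge2$ by maximality, and for $k=0$ by antiperiodicity. Thus
$$e^{-tB}z=(\cos\omega t)z-(\sin\omega t)\,\omega^{-1}Bz.$$
Consequently $Z$ is a complex Banach space with $iz=-\omega^{-1}Bz$. A complex line in $Z$ is a Euclidean plane, and it is 1-complemented in $Z$ by the complex Hahn–Banach theorem.

(ii) The flow rotates the disc (2.3) periodically without increasing distances to $o$. So $\|\xi a+\eta b\|$ depends only on $\xi^2+\eta^2$. If $K$ is total, translate $o$ to $0$ and apply Lemma 2.6 to $a,b$. Here $\Delta=0$, so $B^2a=-\omega^2a$ and (i) applies. □

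In the absence of recurrence we use the following substitute for the first step of Lemma 2.4. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 2.8.** *Let $E$ be uniformly convex. For each $k$, let $T_k$ be a pseudocontractive self-mapping of a closed convex set $K_k\ni0$, such that $A_k=I-T_k$ is $\Lambda$-Lipschitz and $A_k0=0$. Let $S_k$ be its flow. Let $x_k\in K_k$ form a bounded sequence, and let $Z_k\subset[0,\infty)$ be bounded measurable sets with $|Z_k|\to\infty$.*

*Then there are $\tau_k\in Z_k$ with $\tau_k\to\infty$ such that the curves $y_k(t)=S_k(\tau_k+t)x_k$ satisfy*
$$\Big\|\sum a_iy_k(h_i+s)\Big\|-\Big\|\sum a_iy_k(h_i)\Big\|\to0,\tag{2.6}$$
$$\Big\|A_k\Big(\sum\lambda_iy_k(h_i)\Big)-\sum\lambda_iA_ky_k(h_i)\Big\|\to0\tag{2.7}$$
*for every real $s$ and all finite real families $a_i,h_i$. The limit* (2.7) *is uniform over $\lambda_i\ge0$ with $\sum\lambda_i\le1$.*

*Proof.* Call a sequence of compact intervals $I_k$ *rich* if $\min I_k\to\infty$ and $|I_k\cap Z_k|\to\infty$. For example, $[|Z_k|/2,\sup Z_k]$ is rich. Call a uniformly bounded sequence of curves $f_k:I_k\to K_k$, defined for large $k$, an *asymptotic orbit* if
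$$\sup\{\|f_k(t')-S_k(t'-t)f_k(t)\|:t\le t'\text{ in }I_k\}\to0.$$

Let $f,g$ be asymptotic orbits on rich intervals. Then $\|f_k-g_k\|$ is uniformly within $o(1)$ of a nonincreasing function, with a bound independent of $k$. Cut $I_k$ into $\lfloor|I_k\cap Z_k|^{1/2}\rfloor$ intervals that meet $Z_k$ in equal measure, and choose one on which this function drops least. We obtain rich subintervals on which the oscillation of $\|f_k-g_k\|$ tends to zero.

For $t\le t'$ in these subintervals, the point $S_k(t'-t)\frac{f_k(t)+g_k(t)}2$ is within $\frac12\|f_k(t')-g_k(t')\|+o(1)$ of both $f_k(t')$ and $g_k(t')$. By uniform convexity, $(f+g)/2$ is an asymptotic orbit there.

Start with the asymptotic orbits $0$ and $S_k(\cdot+h)x_k$, $h\in\mathbb Q$. Let $\mathcal F$ be the countable family obtained from them by repeatedly taking midpoints. Treat the pairs from $\mathcal F$ one at a time as above, each after the finitely many pairs needed to form its members. This produces nested rich sequences of intervals.

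A sufficiently slow diagonal choice gives one rich sequence $I_k$ on which all members of $\mathcal F$ are asymptotic orbits and all their mutual distances have vanishing oscillation. Choose $\tau_k\in I_k\cap Z_k$ whose distance to both endpoints of $I_k$ tends to infinity.

A linear combination with dyadic coefficients and rational shifts is a multiple of a difference of two members of $\mathcal F$. This gives (2.6) for such data. For $f\in\mathcal F$ and $s>0$ we have $\|f_k(\tau_k+s)-S_k(s)f_k(\tau_k)\|\to0$. Expanding both terms by (2.2) shows that the upper limit in (2.7) is $O(s)$, and hence zero. All the expressions are locally Lipschitz in $a_i,\lambda_i,h_i$, uniformly in $k$, so the general assertions follow. □

**Lemma 2.9.** *Let $E$ be uniformly convex and uniformly non-Euclidean, and let $K$ be total. For each $\varepsilon>0$ there is $H>0$ such that*
$$\|AS(t)x\|\le\varepsilon\|x-q\|\qquad(x\in K,\ t\ge H).$$

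*Proof.* Otherwise there are $x_k\in K$ with $\|AS(k)x_k\|>\varepsilon\rho_k$, where $\rho_k=\|x_k-q\|>0$. Apply Lemma 2.8 to
$$K_k=(K-q)/\rho_k,\qquad A_ky=A(q+\rho_ky)/\rho_k,\qquad Z_k=[0,k],$$
with starting points $(x_k-q)/\rho_k$. Since $\tau_k\le k$, we have $\|A_ky_k(0)\|\ge\varepsilon$.

By (2.7), Lemma 2.6 and a diagonal choice, there are operators $B_k$ on $E$, with $\|B_k\|\le\Lambda$ and $\|e^{-sB_k}\|\le1$ for $s\ge0$, such that $\|B_ky_k(t)-A_ky_k(t)\|\to0$ for all rational $t$. The same then holds for all real $t$.

In $E_{\mathcal U}$, put $B=(B_k)_{\mathcal U}$ and $y(t)=(y_k(t))_{\mathcal U}$. By (2.2), $y'=-By$ on $\mathbb R$. By (2.6), the operators $e^{-sB}$ form a group of isometries of $Y=\overline{\operatorname{span}}\,y(\mathbb R)$. Also $By(0)\ne0$.

The spectrum of the complexification of $B|_Y$ therefore lies in $i\mathbb R$. It is not $\{0\}$, by Gelfand's theorem that an invertible isometry with spectrum $\{1\}$ is the identity. Boundary points of the spectrum are approximate eigenvalues, so $B^2+\omega^2I$ is not bounded below for some $\omega>0$.

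Hence there are indices $k_l$ and unit vectors $v_l\in E$ with $\|B_{k_l}^2v_l+\omega^2v_l\|\to0$. Lemma 2.7(i), applied to $(B_{k_l})_{\mathcal U}$, yields a 1-complemented Euclidean plane in $E_{\mathcal U}$. This is a contradiction. □

**Lemma 2.10.** *Let $E=\ell^p$, where $1<p<\infty$ is not an even integer. For every $D$ and $\varepsilon>0$,*
$$\sup_{x\in D}\big|\{t\ge0:\varphi(S(t)x)>\varepsilon\}\big|<\infty.\tag{2.8}$$

*Proof.* Translate so that $q=0$. If (2.8) fails, Lemma 2.8 gives orbits $y_k$ in $D$ that satisfy (2.6) and $\varphi(y_k(0))>\varepsilon$. After passing to a subsequence, each coordinate $y_{k,i}$ converges locally uniformly to a bounded continuous function $\psi_i$ on $\mathbb R$. We show that each $\psi_i$ is constant.

Fix $h\in\mathbb R$. Write $(y_{k,i}(t),y_{k,i}(t+h))=\pm\rho_i(\cos\vartheta_i,\sin\vartheta_i)$ with $\rho_i\ge0$, and define $\mu_k^t=\sum_i\rho_i^p\delta_{\vartheta_i}$ on $\mathbb R/\pi\mathbb Z$. These measures have uniformly bounded mass, and
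$$\int|\cos(\vartheta-\chi)|^p\,d\mu_k^t(\vartheta)=\|(\cos\chi)y_k(t)+(\sin\chi)y_k(t+h)\|^p.$$
Convolution with $|\cos|^p$ is injective on measures on $\mathbb R/\pi\mathbb Z$, because
$$\int_{-\pi/2}^{\pi/2}\cos^p\vartheta\,\cos2n\vartheta\,d\vartheta=\frac{2^{-p}\pi\,\Gamma(p+1)}{\Gamma(1+\frac p2+n)\,\Gamma(1+\frac p2-n)}\ne0\qquad(n\ge0).$$
Take a subsequence along which $\mu_k^0$ converges weakly to some $\mu$. By (2.6), $\mu_k^t\to\mu$ for every $t$.

Consequently, whenever $\psi_i(t)\ne0$, the direction of $(\psi_i(t),\psi_i(t+h))$ is an atom of $\mu$. There are only countably many atoms. So the continuous function $\psi_i(t+h)/\psi_i(t)$ is constant on each component of $\{\psi_i\ne0\}$.

Since $h$ was arbitrary, any $t,t'$ in the same component satisfy
$$\psi_i(t+h)\psi_i(t')=\psi_i(t'+h)\psi_i(t)\qquad(h\in\mathbb R).$$
Taking absolute values and the supremum over $h$ gives $|\psi_i(t)|=|\psi_i(t')|$. By continuity, $\psi_i$ is constant on $\mathbb R$.

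In $\ell^p$ we have $(jy)_i=\|y\|^{2-p}|y_i|^{p-1}\operatorname{sgn}y_i$. The norms $\|y_k(0)\|$ are bounded away from zero, and $\|y_k(t)\|-\|y_k(0)\|\to0$. Hence the bounded sequence $jy_k(t)-jy_k(0)$ tends to zero coordinatewise, and so weakly. Thus $\varphi(y_k(t))-\varphi(y_k(0))\to0$ for all $t$, and
$$\liminf_k\int_0^H\varphi(y_k(t))\,dt\ge\varepsilon H\qquad(H>0).$$
For large $H$, this contradicts Lemma 2.2 applied with $\varepsilon/2$. □

## 3. Main Results

Put $\theta_n=\beta_n/\alpha_n$ and $t_n=\sum_{k<n}\alpha_k$. We call a positive null sequence $\{w_n\}$ *regular* if
$$\lim_{m\to\infty}\ \sup\Big\{\sum_{n=m+1}^{m'}|w_n-w_{n-1}|:\ m'\ge m,\ \sum_{n=m}^{m'}\beta_n\le1\Big\}=0.$$
Every monotone positive null sequence is regular. We call $\{\theta_n\}$ *regular up to bounded factors* if $\theta_n\le w_n\le\kappa\theta_n$ for some regular $\{w_n\}$ and some constant $\kappa$.

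**Theorem 3.1.** *Assume* (H), *and let $\Lambda>0$ be a Lipschitz constant of $I-T$. Let $u_n\in K$ converge to $u$, and let $\alpha_n,\beta_n\in(0,1)$ satisfy*

(D1) $\sum\beta_n=\infty$ *and* $\beta_n/\alpha_n\to0$;

(D2) $\limsup\alpha_n^2/\beta_n<2/\Lambda^2$.

*Then the sequence* (1.1) *converges strongly to $Qu$ in each of the following cases.*

(a) *$E$ is uniformly convex and uniformly non-Euclidean, for example a real $L^p(\mu)$ with $1<p<\infty$, $p\ne2$, and $K$ is total. Here* (D2) *may be replaced by $\sup\alpha_n^2/\beta_n<\infty$.*

(b) *$E=\ell^p$, where $1<p<\infty$ is not an even integer.*

(c) *$E$ is strictly convex, $T$ has no rotation, and either $\{\theta_n\}$ is regular up to bounded factors or $K$ is boundedly compact.*

(d) *$\{\theta_n\}$ is regular.*

*In* (c), *the absence of rotations is automatic if $E$ has no Euclidean plane, or if $K$ is total and $E$ has no 1-complemented Euclidean plane.*

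*Proof.* The last assertion is Lemma 2.7(ii). In all cases $\beta_n\to0$, $\alpha_n\to0$ and $t_n\to\infty$. Put $d_n=\|x_n-q\|^2$. By (2.2),
$$x_{n+1}=\beta_nu_n+(1-\beta_n)\big(S(\alpha_n)x_n+e_n\big),\qquad\|e_n\|\le\tfrac12\Lambda\alpha_n^2\|Ax_n\|\le\tfrac12\Lambda^2\alpha_n^2\|x_n-q\|.\tag{3.1}$$

*Case (a).* Let $U=\sup_k\|u_k-q\|$ and $\rho_n=\max_{k\le n}\|x_k-q\|$. By (3.1),
$$\|x_{k+1}-S(\alpha_k)x_k\|\le\big(\beta_k+\tfrac12\Lambda^2\alpha_k^2\big)(U+\rho_k)=o(\alpha_k)(U+\rho_k).$$
Given $\varepsilon>0$, take $H$ from Lemma 2.9. For large $n$, choose $m$ with $H\le t_n-t_m\le H+1$. Then $m\to\infty$ with $n$. Nonexpansiveness of the flow gives
$$\|x_n-S(t_n-t_m)x_m\|\le o(1)(U+\rho_n),$$
and so $\|Ax_n\|\le(\varepsilon+o(1))(U+\rho_n)$. Since $\varepsilon$ is arbitrary,
$$\|Ax_n\|\le o(1)(U+\rho_n).\tag{3.2}$$

As $\alpha_n^2=O(\beta_n)$, it follows that $\|e_n\|\le o(\beta_n)(U+\rho_n)$. For large $n$ we obtain
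$$\|x_{n+1}-q\|\le(1-\beta_n)\rho_n+\beta_nU+\tfrac12\beta_n(U+\rho_n)\le\max\{\rho_n,3U\}.$$
Hence $\{x_n\}$ is bounded, $Ax_n\to0$ and $\|e_n\|=o(\beta_n)$. Lemma 2.2 gives $\limsup\varphi(x_n)\le0$, and (2.1) gives
$$d_{n+1}\le(1-\beta_n)d_n+2\beta_n\varphi(x_{n+1})+o(\beta_n).$$
Since $\sum\beta_n=\infty$, we conclude that $d_n\to0$.

*Cases (b)–(d).* By (D2), there is $c\in(0,1)$ with $\frac12\Lambda^2\alpha_n^2\le(1-c)\beta_n$ for large $n$. For such $n$,
$$(1-\beta_n)\|S(\alpha_n)x_n+e_n-q\|\le(1-c\beta_n)\|x_n-q\|.$$
Thus $\|x_{n+1}-q\|\le(1-c\beta_n)\|x_n-q\|+\beta_n\|u_n-q\|$, and $\{x_n\}$ lies in some set $D$. By (2.1),
$$d_{n+1}\le(1-c\beta_n)d_n+2\beta_n\varphi(x_{n+1})+o(\beta_n).\tag{3.3}$$
There is also a constant $M$ such that
$$\|x_{n+1}-S(\alpha_n)x_n\|\le M\beta_n,\qquad d_{n+1}\le d_n+M\beta_n.\tag{3.4}$$

Fix $\varepsilon>0$. Choose $\delta\in(0,\frac12)$ so small that $2M\delta\le\varepsilon$ and that $|\varphi(x)-\varphi(y)|\le\varepsilon$ for all $x,y\in D$ with $\|x-y\|\le3M\delta$. Partition the large integers into consecutive blocks $I=[m,m')$ whose weights $b_I=\sum_{n\in I}\beta_n$ lie in $[\delta,2\delta]$.

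For $n\in I$ and $t\in[t_n,t_{n+1})$, put $\theta(t)=\theta_n$. By (3.4),
$$\|x_{n+1}-S(t-t_m)x_m\|\le2M\delta+\alpha_n\|Ax_m\|.$$
Hence all sufficiently late blocks satisfy
$$\sum_{n\in I}\beta_n\varphi(x_{n+1})\le\varepsilon b_I+J_I,\qquad J_I=\int_{t_m}^{t_{m'}}\theta(t)\,\varphi(S(t-t_m)x_m)\,dt.\tag{3.5}$$
We claim that, as $m\to\infty$,
$$J_I\le\varepsilon b_I+o(1).\tag{3.6}$$

If (2.8) holds, then $J_I\le\varepsilon b_I+O(\max_{n\in I}\theta_n)$, which gives (3.6). By Lemma 2.10, this covers (b).

It also covers (c) when $K$ is boundedly compact. Indeed, for $x\in D$ choose $\tau_k$ with $\tau_{k+1}-\tau_k\to\infty$ and $S(\tau_k)x\to y$. Then $S(\tau_{k+1}-\tau_k)y\to y$, so $y\in F(T)$ by Lemma 2.4. Thus $\|AS(t)x\|$ decreases to zero, uniformly on $D$ by Dini's theorem. Now (2.8) follows from Lemma 2.2.

For the remaining cases we use an elementary estimate. Suppose that the integral of a function $g$ over every subinterval of $[t_m,t_{m'})$ is at most $C$. Let $w(t)=w_n>0$ on $[t_n,t_{n+1})$. Integrating $g$ over the components of the level sets $\{w>\lambda\}$, and then over $\lambda>0$, gives
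$$\int_{t_m}^{t_{m'}}wg\,dt\le C\Big(w_m+\sum_{n=m+1}^{m'-1}|w_n-w_{n-1}|\Big).\tag{3.7}$$
The right side tends to zero if $\{w_n\}$ is regular.

In case (d), take $w=\theta$ and $g(t)=\varphi(S(t-t_m)x_m)-\varepsilon$. Lemma 2.2 and (3.7) give (3.6).

In case (c) with $\theta_n\le w_n\le\kappa\theta_n$, take $g(t)=\varphi^+(S(t-t_m)x_m)-\varepsilon/\kappa$. Lemma 2.5 and (3.7) give
$$J_I\le\int_{t_m}^{t_{m'}}w(t)\,\varphi^+(S(t-t_m)x_m)\,dt\le\frac\varepsilon\kappa\int_{t_m}^{t_{m'}}w\,dt+o(1)\le\varepsilon b_I+o(1).$$
This proves (3.6).

Finally, (3.4) gives $d_{m'}-\varepsilon\le d_n\le d_m+\varepsilon$ for $n\in I$. Summing (3.3) over a late block and using (3.5) and (3.6), we obtain
$$(1+cb_I)\,d_{m'}\le d_m+6\varepsilon b_I.$$
Since $b_I\ge\delta$, the upper limit of $d_m$ along the endpoints of the blocks is at most $6\varepsilon/c$. Therefore $\limsup d_n\le6\varepsilon/c+\varepsilon$. Letting $\varepsilon\to0$ completes the proof. □

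The assumption on $T$ in case (c) is necessary for each individual mapping.

**Theorem 3.2.** *Assume* (H), *and suppose that $T$ has a rotation* (2.3). *For a sufficiently large integer $N$, put*
$$\alpha_n=(n+N)^{-1/3},\qquad\beta_n=(n+N)^{-1/2}(2+\cos\omega t_n).$$
*These parameters satisfy* (C1) *and* (C2), *and $\{\theta_n\}$ is regular up to bounded factors. Nevertheless,* (1.1) *with $x_0=o$ and $u_n=o+a/2$ does not converge.*

*Proof.* The assertions about the parameters are immediate. Take $N$ so large that $\omega^2\alpha_n^2\le\beta_n<1$ for all $n$. In the coordinate $z=\xi+i\eta$ on the disc, the iteration reads
$$z_{n+1}=\tfrac12\beta_n+(1-\beta_n)(1+i\omega\alpha_n)z_n.$$
It remains in the disc, since $(1-\beta_n)|1+i\omega\alpha_n|\le1-\beta_n/2$.

Suppose that $z_n\to z$. Then $z_{n+1}-z_n=\alpha_n(i\omega z+o(1))$ and $\sum\alpha_n=\infty$, so $z=0$. Put $v_n=e^{-i\omega t_n}z_n$ and $b_n=(n+N)^{-1/2}$. Since $v_n\to0$ and $\alpha_n^2=o(b_n)$,
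$$\operatorname{Re}(v_{n+1}-v_n)=\tfrac12\beta_n\cos\omega t_n+o(b_n)=b_n\big(\tfrac14+\cos\omega t_n+\tfrac14\cos2\omega t_n+o(1)\big).$$
For $l=1,2$,
$$b_n\cos l\omega t_n=\frac{b_n}{\alpha_n}\cdot\frac{\sin l\omega t_{n+1}-\sin l\omega t_n}{l\omega}+o(b_n).$$
The first terms on the right have bounded partial sums, because $b_n/\alpha_n$ decreases. As $\sum b_n=\infty$, we get $\operatorname{Re}v_n\to\infty$, a contradiction. □

**Corollary 3.3.** *Let $1<p<\infty$, and retain all hypotheses of Theorem 1.1 other than* (C3).

1. *In a real $L^p(\mu)$ of dimension at least two, the conclusion holds for all total $K$ if and only if $p\ne2$.*
2. *In $\ell^p$, it holds for all $K$ if and only if $p$ is not an even integer.*
3. *In a finite-dimensional smooth strictly convex space, it holds for all $K$ if and only if the space contains no Euclidean plane.*
4. *In a reflexive strictly convex space with a uniformly Gâteaux differentiable norm, it holds for all $K$ and all parameters with $\{\theta_n\}$ regular up to bounded factors if and only if the space contains no Euclidean plane.*

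*Proof.* Sufficiency follows from Theorem 3.1.

For necessity, let $\Pi$ be a Euclidean plane and let $R$ be its rotation through a right angle. Then $T=I+R$ is a Lipschitz pseudocontraction of $K=\Pi$ with a rotation, so Theorem 3.2 applies. This proves necessity in 3 and 4. In a Hilbert space, extend $R$ by zero on $\Pi^\perp$ and take $K=E$. This proves necessity in 1.

For $p=2k$, the vectors $(\cos\frac{\pi l}{k+1})_{l=0}^k$ and $(\sin\frac{\pi l}{k+1})_{l=0}^k$ span a Euclidean plane in $\ell^p$. Indeed, the harmonics of orders $2,4,\dots,2k$ cancel in $\sum_{l=0}^k\cos^{2k}(\vartheta-\frac{\pi l}{k+1})$, so this sum is constant. This proves necessity in 2. □

*Remark 3.4.* Conditions (C1)–(C3) imply $|\theta_n-\theta_{n-1}|=O(\theta_n(\beta_n+\beta_{n-1}))$, so $\{\theta_n\}$ is regular. Thus Theorem 3.1(d) contains Theorem 1.1. In cases (a) and (b), one may choose
$$\alpha_n\in[n^{-0.45},n^{-0.35}],\qquad\beta_n\in[n^{-0.6},n^{-0.5}]\qquad(n\ge2)$$
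with no relation between successive choices.

*Remark 3.5.* In case (d), the bound (D2) is sharp and equality cannot be allowed. Take $E=K=\mathbb C$, regarded as a real space, with $Tx=(1+i\Lambda)x$ and $u_n=0$. For large $N$, let $\beta_n=(n+N)^{-2/3}$ and $\alpha_n^2=2\beta_n/\Lambda^2$. Then (D1) holds and $\theta_n$ decreases, but
$$|x_{n+1}|^2=(1-3\beta_n^2+2\beta_n^3)|x_n|^2.$$
Since $\sum\beta_n^2<\infty$, the iterates do not tend to the unique fixed point $0$ unless $x_0=0$.

*Remark 3.6.* Totality cannot be omitted in case (a), since $\cos2\pi t$ and $\sin2\pi t$ span a Euclidean plane in every $L^p[0,1]$. We have not determined whether the absence of Euclidean planes permits complete deletion of (C3) in every space satisfying (H), or whether strict convexity is needed in case (c).
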